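# When Does Task Addition *Provably* Create a New Capability? In-Context Learning from Merged Memorizers

Claude

*Autonomous unpublished manuscript*

## Abstract

Task arithmetic edits a model by adding the weight updates of separately fine-tuned experts. Its theory mainly explains when the merged model keeps what the experts can already do. This paper proves that addition can also create a capability that no expert has and that cannot be recovered by combining their outputs. We study softmax Transformers of any fixed depth, with all layers fine-tuned by gradient descent on a single binary task. Each expert memorizes its task and predicts independently of the labeled examples in its prompt. The sum of the task vectors is nevertheless an in-context learner. With $K$ pairs of contradictory tasks, its error on long prompts is within $O(1/K)$ of the Bayes risk for every binary classification problem on a sphere in the span of the task patterns. For recall among $P$ new examples, $(1+\epsilon)\log_2 P$ task vectors suffice, and this number is asymptotically optimal. In contrast, every rule that combines the experts' outputs needs $\Omega(P)$ of them. Task arithmetic is thus exponentially stronger than ensembling, and than its own linearization.

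## 1 Introduction

A task vector is the difference between fine-tuned and pre-trained weights. Adding several task vectors often produces one model that performs all the corresponding tasks (Ilharco et al., 2023). H. Li et al. (2025) gave generalization guarantees for this method on a one-layer nonlinear Transformer. They relate multi-task learning and unlearning to whether the tasks are aligned, irrelevant or contradictory. They also reach an out-of-domain task, provided that it has the same form as the source tasks and the coefficients are chosen for it.

These guarantees leave open whether it matters that the arithmetic is done on weights. In a linearized model it does not, because adding weights is the same as adding outputs. Experiments point both ways. Merged adapters can solve tasks that require two skills at once (Prabhakar et al., 2024), while Zhou & Rodolà (2026) found no merge of two experts that reproduces an ability acquired by joint training. This leads to the question:

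> *Can adding task vectors produce a capability that is absent from every expert and from every ensemble of the experts?*

### 1.1 Major Contributions

We answer this question positively, with in-context learning (ICL) as the new capability. All task vectors in our analysis are produced by gradient descent.

1. **A general learning algorithm from experts that only memorize.** No fine-tuning run sees more than one task, and no expert's prediction depends on its context. We prove that the merged model runs a kernel classifier on its prompt. One coefficient, chosen without knowledge of the target, serves all targets, including nonlinear and noisy ones. The guarantee is strongest for contradictory tasks, which are the failure case of multi-task merging.

2. **A sharp threshold for the number of task vectors.** For recall from a noisy query, we determine how many tasks must be merged, including the leading constant. Addition with one common coefficient attains the information-theoretic limit.

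3. **An exponential separation between merging and ensembling.** The merged model needs $O(\log P)$ experts for recall among $P$ examples. Any function of the experts' outputs needs $\Omega(P)$, even if it may rescale each task vector and inspect all hidden states at the query position.

### 1.2 Related Works

**Theory of task arithmetic.** The closest work is H. Li et al. (2025). We adopt their discriminative patterns and their majority condition. We also build on a feature of their proofs: attention responds to the square of the task correlation, while the MLP responds to its first power. Other analyses use linearization and weight disentanglement (Ortiz-Jiménez et al., 2023; Liu et al., 2026), compare merging with gradient steps on a joint loss (Zhou et al., 2025), or relate it to logit composition (Kumar et al., 2026). In these accounts, interaction between task vectors is an error to be controlled. Here it produces the new capability.

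**Weight space versus output space.** Wortsman et al. (2022) study when weight averaging approximates logit averaging. Lin et al. (2024) show that it can do better in a model consisting of a feature mask and a linear classifier. Our comparison is with all output combinations, and the gap is exponential.

**Theory of in-context learning.** Softmax attention trained across many labelings can learn nearest-neighbor and kernel rules (Z. Li et al., 2024; Collins et al., 2024). Its exponential retrieval capacity is also known (Ramsauer et al., 2021; Lucibello & Mézard, 2024). ICL is favored by contexts in which the query's class recurs (Chan et al., 2022), and it gives way to memorization when task diversity is low (Raventós et al., 2023). Nguyen & Reddy (2025) explain this by the different speeds of a memorizing and a generalizing circuit. Our experts lie far on the memorizing side, and their slow circuits become useful only when added.

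## 2 Task Addition: Definition and Observations

### 2.1 Preliminaries

A prompt $Z$ consists of a context of $P\ge2$ labeled examples $(x_i,y_i)$ and a query $x_q$, with inputs in $\mathbb R^d$. A model with weights $\Psi$ predicts the sign of $f(Z;\Psi)$, with ties broken arbitrarily. For a unit vector $\mu$, the task $\mathcal T_\mu$ assigns the label $\operatorname{sign}(\mu^\top x)$. Fine-tuning $\Psi^{(0)}$ on $\mathcal T_\mu$ gives an *expert* $\Psi^*_\mu$ and a task vector $\Delta\Psi_\mu=\Psi^*_\mu-\Psi^{(0)}$.

Fix orthonormal patterns $\mu_1,\dots,\mu_n$. In the terminology of H. Li et al. (2025), their tasks are mutually irrelevant, and $\mathcal T_{-\mu}$ contradicts $\mathcal T_\mu$. For $K\le n$ we study
$$
\Psi_{\rm irr}=\Psi^{(0)}+\lambda\sum_{k=1}^K\Delta\Psi_{\mu_k},\qquad
\Psi_{\rm con}=\Psi^{(0)}+\frac\lambda2\sum_{k=1}^K\big(\Delta\Psi_{\mu_k}+\Delta\Psi_{-\mu_k}\big).\tag{1}
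$$

### 2.2 A Motivating Observation

An expert solves its task with an MLP term proportional to $\mu^\top x_q$. Along the way, it acquires a weak attention score proportional to $(\mu^\top x_i)(\mu^\top x_q)$.

Now sum over $K$ tasks, and take inputs whose coordinates along the patterns are random signs. The MLP terms add up to order $\sqrt K$, and contradictory pairs cancel them exactly. The attention terms add up to an inner product, which equals $K$ when $x_i=x_q$. This suggests two questions.

> **(Q1)** *Does the sum implement a learning algorithm, and how many task vectors does it need?*
>
> **(Q2)** *Could the same algorithm be assembled from the experts' outputs?*

## 3 A Closer Look at Sums of Task Vectors

Section 3.1 summarizes the findings and Section 3.2 gives the setting. Sections 3.3 and 3.4 answer (Q1), Section 3.5 answers (Q2), and Section 3.6 outlines the proofs.

### 3.1 Main Theoretical Insights

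**P1. Memorized rules cancel while matching circuits accumulate.** A memorized rule is odd in its pattern. The circuit that compares inputs and copies labels is even. Addition keeps the even part.

**P2. Each task supplies one coordinate of an address.** The merged attention identifies an example by its $K$ pattern coordinates, so it can distinguish exponentially many examples.

**P3. Merging combines evidence before the softmax.** An expert averages over the context after inspecting one coordinate. This discards the information about which example matched, and later aggregation cannot restore it.

### 3.2 Problem Formulation

**Learning model.** The tokens are $z_i^0=(x_i,y_i)$ and $z_q^0=(x_q,0)$. Let $e$ be the last basis vector of $\mathbb R^{d+1}$, and identify $\mathbb R^d$ with $e^\perp$. For $l\in[L]$ and $j\in[P]\cup\{q\}$,
$$
z_j^l=z_j^{l-1}+V_l\sum_{i=1}^P z_i^{l-1}\operatorname{softmax}_i\!\big((z_i^{l-1})^\top W_lz_j^{l-1}\big)+e\,a^\top\phi(U_lz_j^{l-1}),\qquad f(Z;\Psi)=e^\top z_q^L.\tag{2}
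$$
Thus every token attends to the context, and a parallel MLP writes to the label coordinate. The trainable weights are $W_l,V_l\in\mathbb R^{(d+1)\times(d+1)}$ and $U_l\in\mathbb R^{m\times(d+1)}$. The vector $a\in\{\pm1\}^m$ is fixed and sums to zero. The activation $\phi$ is ReLU with $\phi'(0)=1/2$, GELU, SiLU or softplus. Each of these satisfies $\phi(s)-\phi(-s)=s$.

**Data formulation.** Let $\mathcal N\subset\mathbb R^d$ be a subspace of task-irrelevant features, orthogonal to all patterns.

**Definition 1.** A training prompt for $\mathcal T_\mu$ has inputs $x_j=s_j\mu+\xi_j$, where $|s_j|\le1$, $\xi_j\in\mathcal N$ and $\|\xi_j\|\le1$. The context labels are $y_i=\operatorname{sign}(s_i)$, with $\operatorname{sign}(0)=0$, and the target is $y=\operatorname{sign}(s_q)$. The law of $(s_j,\xi_j)_j$ is the same for all tasks and satisfies the following conditions.

- It is invariant under negating all $s_j$, and under negating all $\xi_j$.
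- For some $\delta>0$, almost surely $|s_q|\ge\delta$, and all entries of the empirical mean and covariance of the context vectors $y\,(s_i,y_i)\in\mathbb R^2$ are at least $\delta$.

The second condition says that the query's class is the majority but does not fill the context. Two copies of $y\mu$ and one of $-y\mu$ already satisfy it. The law may be the empirical distribution of a finite dataset.

**Fine-tuning algorithm.** We start from $\Psi^{(0)}=0$, the zero-variance case of the small initialization in H. Li et al. (2025). We take $T$ gradient steps of size $\eta$ on $\mathcal R(\Psi)=\mathbb E\log(1+\exp(-yf(Z;\Psi)))$, updating all layers together.

**Test prompts.** Merged models are tested on prompts of any length, with labels $\pm1$ and inputs orthogonal to $\mathcal N$. For $L=1$, Appendix D removes this orthogonality restriction.

### 3.3 What do the experts learn, and what does their sum compute?

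**Theorem 1 (Each expert memorizes).** *Fix $L$, $\delta$ and $\tau>0$, and put $h=\eta m/4$. There are constants $m_0,h_0,C_0>0$, depending only on $L,\delta,\tau$, with the following property. Suppose that (i) $m\ge m_0$, (ii) $h\le h_0$, and (iii) $T\ge2$ and $hT\le\tau$. Then there is $\kappa>0$ such that*
$$
|f(Z;\Psi^*_\mu)-\kappa\,\mu^\top x_q|\le C_0\kappa/m\le\kappa\delta/2\tag{3}
$$
*for every prompt, of any length, whose labels, $\mu$-components and $\mathcal N$-components have norm at most one. Moreover, for $\epsilon\in(0,1)$, we have $\mathcal R(\Psi_\mu^*)\le\epsilon$ whenever $hT\ge8\delta^{-2}\epsilon^{-1}\log(1/\epsilon)$.*

**Remark 1.** Since $\tau$ is arbitrary, the experts can be trained to any prescribed loss. By (3), an expert predicts $\operatorname{sign}(\mu^\top x_q)$ whenever $|\mu^\top x_q|\ge\delta$, even if every example in its context says otherwise.

From now on we assume (i)–(iii). The letter $C$ denotes constants that may depend on $L,\delta,\tau,m,\eta,T$, but not on $K,P,\lambda,n,d$. Lemma 1 below shows that the first-layer weight $\omega=\mu^\top\Delta W_1\mu$ is positive and independent of $\mu$. Define the kernel estimate
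$$
\hat y(Z)=\frac{\sum_i y_i\exp(\lambda\omega\,x_i^\top x_q)}{\sum_i\exp(\lambda\omega\,x_i^\top x_q)}.
$$

**Theorem 2 (The merged model learns in context).** *There is $C$ such that the following holds whenever $K\ge C$, $\lambda\ge1$ and $\lambda K\ge C\log P$. Let $\mathbb S$ be a sphere in $\operatorname{span}(\mu_1,\dots,\mu_K)$, centered at the origin, with radius at most $\sqrt K$. For every prompt with inputs in $\mathbb S$ and arbitrary labels $\pm1$,*
$$
|\hat y(Z)|\ge C/K\quad\Longrightarrow\quad \operatorname{sign}f(Z;\Psi_{\rm con})=\operatorname{sign}\hat y(Z).\tag{4}
$$
*The same holds for $\Psi_{\rm irr}$ if the inputs are also orthogonal to $\mu_1+\dots+\mu_K$. When $L=1$, the output in both cases is exactly a positive multiple of $\hat y(Z)$.*

**Corollary 1 (Generalization to every task).** *Fix $K\ge C$ and any distribution on $\mathbb S\times\{\pm1\}$, with Bayes risk $\mathrm{err}^*$. Draw the context examples and $(x_q,y)$ independently from it, and take $\lambda=\log^2P$. Then*
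$$
\limsup_{P\to\infty}\Pr\big(\Psi_{\rm con}\text{ misclassifies }x_q\big)\le \mathrm{err}^*+C/K.
$$
*For $L=1$ the term $C/K$ can be dropped.*

**Remark 2.** Theorem 3 of H. Li et al. (2025) reaches a target defined by one discriminative pattern, using coefficients that depend on this pattern. In Corollary 1 the target is arbitrary and the weights do not depend on it. The model obtains it from the labeled examples in the prompt.

### 3.4 How many task vectors are needed?

We measure this on the basic ICL problem of retrieving the label attached to a given input.

**Definition 2 (Recall).** Let $P$ be even and $p\in[0,1/2)$. The context inputs are independent and uniform on $\{\sum_{k\le n}\pm\mu_k\}$. The first half have label $+1$ and the rest have label $-1$. An index $I\in[P]$ is drawn uniformly, and $x_q$ is obtained from $x_I$ by flipping each sign independently with probability $p$. The target is $y=y_I$.

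The query alone is independent of the target. By Theorem 1, every expert therefore has accuracy exactly $1/2$. With $H$ the binary entropy in bits, set
$$
K^*=\frac{\log_2P}{1-H(p)}.
$$

**Theorem 3 (Sharp threshold).** *Fix $p$ and $\epsilon\in(0,1)$, and allow $C$ to depend on them.*

*(A) If $K\ge(1+\epsilon)K^*$, $\lambda\ge1$ and $\lambda K\ge C\log P$, then each of $\Psi_{\rm irr}$ and $\Psi_{\rm con}$ has recall error at most $C\exp(-K/C)$.*

*(B) If $K\le(1-\epsilon)K^*$, then every predictor that sees the inputs only through their coordinates along $\mu_1,\dots,\mu_K$ has accuracy at most $1/2+o(1)$ as $P\to\infty$.*

**Remark 3.** In (A), a constant $\lambda$ always suffices, and $\lambda=1$ suffices once $K\ge C\log P$. Part (B) covers all linear combinations of the task vectors for $\pm\mu_1,\dots,\pm\mu_K$, even with separate coefficients for each task and layer. Such tuning cannot lower the threshold.

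### 3.5 Can an ensemble do the same?

We give the ensemble much more than the experts' predictions.

**Definition 3.** An *ensemble over $K$ patterns* is any possibly randomized predictor that depends on the prompt only through the query states $z_q^0,\dots,z_q^L$ computed on that prompt by the models
$$
\Psi^{(0)}+\lambda\Delta\Psi_{\mu_k}+\lambda'\Delta\Psi_{-\mu_k},\qquad k\in[K],\quad\lambda,\lambda'\in\mathbb R.
$$

This includes voting, logit arithmetic, routing on the query, and any network trained on top of these states. It also includes task arithmetic in the model linearized at $\Psi^{(0)}$, whose output is a combination of derivatives in $\lambda$ and $\lambda'$.

**Theorem 4 (Ensembles need exponentially more experts).** *Every ensemble over $K$ patterns has recall accuracy at most*
$$
\frac12+(1-2p)\sqrt{K/P}.
$$

**Remark 4.** Take $p=0$, so that the query appears verbatim in the context, and let $K=\lceil(1+\epsilon)\log_2P\rceil$. For a suitable constant $\lambda$, the merged model's accuracy tends to $1$. The best ensemble of the same experts has accuracy tending to $1/2$.

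The separation persists under stochastic training.

**Corollary 2 (Mini-batch fine-tuning).** *Let $\phi$ be GELU, SiLU or softplus. Suppose each expert is trained with fresh independent mini-batches of size $B\ge(\lambda K)^C$. With probability at least $1-1/K$ over the batches, implication (4), its version for $\Psi_{\rm irr}$, and Theorem 3(A) still hold. Theorem 4 holds for every $B$.*

### 3.6 Proof Sketch and Technical Novelty

The main step is to describe the task vectors. Let $E_\mu=(\mu,e)\in\mathbb R^{(d+1)\times2}$, and index its two columns by $x$ and $y$.

**Lemma 1 (Structure of task vectors).** *There are $w_l,v_l\in\mathbb R^{2\times2}$, $u_l\in\mathbb R^2$, and matrices $W_l^{\mathcal N},V_l^{\mathcal N}$ supported on $\mathcal N\times\mathcal N$, all independent of $\mu$, such that $\Delta\Psi_\mu$ is given by*
$$
\Delta W_l=E_\mu w_lE_\mu^\top+W_l^{\mathcal N},\qquad
\Delta V_l=E_\mu v_lE_\mu^\top+V_l^{\mathcal N},\qquad
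\Delta U_l=\tfrac2m\,a\,(E_\mu u_l)^\top.\tag{5}
$$
*All entries of $w_l,v_l,u_l$ are nonnegative. In addition:*

*(A) $\omega=w_1^{xx}>0$ and $w_1^{xy}\le\omega/2$;*

*(B) $v_l^{yy}>0$ for all $l$, and if $L\ge2$ then $w_l^{yy}>0$ for all $l$.*

Summing (5) over tasks turns $\mu\mu^\top$ into a rank-$K$ projection and multiplies the label block $ee^\top$ by $K$. By (A) and (B), the first merged layer copies labels from inputs similar to the query. The label coordinate then dominates all others. By (B), the later layers attend to tokens that agree with this first decision, and so preserve it.

The lower bound uses a different consequence of (5). On a recall prompt, an expert sees only two counts, and the relevant example changes one of them by $O(1)$ against fluctuations of order $\sqrt P$.

**Technical Novelty.** The attention weights are negligible for an expert's predictions, but they determine the merged model. Upper bounds on them are therefore not enough. We establish their signs in every layer, including entries that appear only at third order in the step size and act only through other context tokens. The merged model lies far outside the region visited during training, so it needs a separate analysis.

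The information-theoretic tools are classical: random coding (Shannon, 1948), soft covering (Wyner, 1975), and a symmetrization similar to privacy amplification by shuffling (Erlingsson et al., 2019).

## 4 Conclusions

Adding the task vectors of memorizing Transformers can produce a general in-context learner. For recall it uses an asymptotically optimal number of tasks, exponentially fewer than any ensemble of those experts. Hence a theory that approximates merged models by combinations of expert outputs cannot describe task arithmetic in general.

The setting is idealized. The base weights are zero, the patterns are orthogonal, and the sign symmetry of the data makes the trained MLP act linearly. Theorem 4 uses the absence of positional encodings. The constants are not optimized, and we report no experiments. Whether the same mechanism operates in pre-trained language models remains open.

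## Appendix A Preliminaries of Theory

We use two elementary facts. First, because $a$ is balanced,
$$
a^\top\phi\big(\tfrac2m a\,\mathbf u^\top z\big)=\mathbf u^\top z\qquad\text{for all }\mathbf u,z.\tag{6}
$$
Second, as a map from $\ell_\infty$ to $\ell_1$, softmax has derivatives of each order bounded independently of $P$. If prompts are measured in the norm $\max_j\|z_j\|$, the resulting derivative bounds for (2) are independent of $P$ and $d$.

**The merged network.** Put $\Lambda=\lambda K$. Let $\nu=K^{-1/2}(1,\dots,1)\in\mathbb R^K$ for $\Psi_{\rm irr}$, and $\nu=0$ for $\Psi_{\rm con}$. For a token $z_j$ define
$$
\zeta_j=K^{-1/2}(\mu_k^\top z_j)_{k\le K},\qquad b_j=\nu^\top\zeta_j,\qquad c_j=e^\top z_j.
$$
By (5), test tokens remain orthogonal to $\mathcal N$, and only $\zeta_j$ and $c_j$ are ever read. Replacing $\mu$ by $-\mu$ negates the terms with $u^x$ and with the off-diagonal entries of $w$ and $v$. These terms therefore cancel in $\Psi_{\rm con}$.

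By (5) and (6), a layer of either merged model computes the scores and updates
$$
\begin{aligned}
S_{ij}&=\Lambda\big(w^{xx}\zeta_i^\top\zeta_j+w^{xy}b_ic_j+w^{yx}c_ib_j+w^{yy}c_ic_j\big),\\
\zeta_j'&=\zeta_j+\lambda\big(v^{xx}\bar\zeta_j+v^{xy}\bar c_j\,\nu\big),\\
c_j'&=c_j+\Lambda\big(v^{yx}\bar b_j+v^{yy}\bar c_j+u^xb_j+u^yc_j\big).
\end{aligned}\tag{7}
$$
Here a bar denotes the average over $i\in[P]$ with weights proportional to $\exp(S_{ij})$. A superscript $l$ on $\zeta,b,c$ denotes the value after layer $l$.

**Lemma 2 (Later layers preserve the first decision).** *There is $C$ with the following property. Suppose $K\ge C$, $\lambda\ge1$, $\Lambda\ge2\log P$, and $\|\zeta_j^0\|\le1$ for all $j$. Let $y\in\{\pm1\}$ satisfy $yc_q^1\ge C\Lambda/K$. If $L\ge2$, suppose also that $yc_I^1\ge v_1^{yy}\Lambda/2$ for some $I\in[P]$. Then $yf\ge1$.*

## Appendix B Proof of Main Theorems and Corollaries

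Theorem 1 is proved together with Lemma 1 in Appendix C.1.

### B.1 Proof of Theorem 2

In both cases $b_j^0=0$ for all $j$. Since $c_q^0=0$, equation (7) gives $S_{iq}=\lambda\omega\,x_i^\top x_q$ in the first layer. Thus
$$
c_q^1=\Lambda v_1^{yy}\,\hat y(Z),
$$
which proves the theorem for $L=1$.

Let $L\ge2$ and $y=\operatorname{sign}\hat y(Z)$. Some context token $I$ has label $y$. The inputs have equal norms, so $\zeta_i^\top\zeta_I\le\|\zeta_I\|^2$. Hence, in the first layer,
$$
S_{II}-S_{iI}\ge2\Lambda w_1^{yy}\qquad\text{whenever }y_i=-y.
$$
Token $I$ gives such tokens total weight at most $P\exp(-2\Lambda w_1^{yy})$, which is at most $1/4$ when $\Lambda\ge C\log P$. Therefore $y\bar c_I\ge1/2$. Since $u_1^y\ge0$, we get $yc_I^1\ge v_1^{yy}\Lambda/2$. Lemma 2 now applies if the constant in (4) is large enough. ∎

### B.2 Proof of Corollary 1

We use the theorem of Devroye & Krzyżak (1989) for the Gaussian kernel. For any distribution of $(x,y)$ on $\mathbb R^K\times[-1,1]$, the Nadaraya–Watson estimate from $P$ independent samples converges in expected $L_1$ distance to $y^*(x)=\mathbb E[y\mid x]$, provided the bandwidth $\sigma$ satisfies $\sigma\to0$ and $P\sigma^K\to\infty$.

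On $\mathbb S$, the weight $\exp(\lambda\omega\,x_i^\top x_q)$ is proportional to $\exp(-\lambda\omega\|x_i-x_q\|^2/2)$. So $\hat y$ is this estimate with $\sigma=(\omega\log^2P)^{-1/2}$, and $\mathbb E|\hat y-y^*(x_q)|\to0$.

The excess risk is the expectation of $|y^*(x_q)|$ over the event that the prediction differs from $\operatorname{sign}y^*(x_q)$. For large $P$, Theorem 2 shows that on this event either $|\hat y|<C/K$ or $\hat y\,y^*(x_q)\le0$. In both cases
$$
|y^*(x_q)|\le|\hat y-y^*(x_q)|+C/K.
$$
For $L=1$ the second alternative always holds, so $C/K$ is not needed. ∎

### B.3 Proof of Theorem 3

**(A)** We may assume that $K$ exceeds a large constant, since otherwise the error bound is trivial. Choose $\gamma>0$ such that
$$
p+2\gamma<\tfrac12,\qquad(1+\epsilon)\big(1-H(p+2\gamma)\big)>1-H(p).
$$
Then choose $\gamma'>0$ with $2w_1^{yx}\gamma'\le\omega\gamma$ and $(v_1^{yx}+u_1^x)\gamma'\le v_1^{yy}/4$.

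Let $D(i,j)$ be the fraction of the first $K$ signs on which $x_i$ and $x_j$ differ. Consider the event
$$
D(I,q)\le p+\gamma,\qquad|b_I^0|,|b_q^0|\le\gamma',\qquad D(i,q),D(i,I)\ge p+2\gamma\ \text{ for all }i\ne I.
$$
By Hoeffding's inequality, the first two conditions fail with probability exponentially small in $K$. For $i\ne I$, the input $x_i$ is uniform and independent of $(x_I,x_q)$. So the last condition fails with probability at most $2P\,2^{-K(1-H(p+2\gamma))}$. This is also exponentially small, because $\log_2P\le K(1-H(p))/(1+\epsilon)$.

At the input, $\zeta_i^\top\zeta_j=1-2D(i,j)$ and $|b_i-b_j|\le2D(i,j)$. On the event above, the first-layer scores satisfy, for all $i\ne I$,
$$
S_{Iq}-S_{iq}\ge\Lambda\big(2\omega\gamma-2w_1^{yx}\gamma'\big)\ge\Lambda\omega\gamma.
$$
Using $w_1^{xy}\le\omega/2$ and $w_1^{yy}\ge0$, they also satisfy
$$
S_{II}-S_{iI}\ge\Lambda\big(2(\omega-w_1^{xy})D(i,I)-2w_1^{yx}\gamma'\big)\ge\Lambda\omega\gamma.
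$$
If $\Lambda\ge2\log P/(\omega\gamma)$, both $q$ and $I$ therefore put weight at least $1-\exp(-K\omega\gamma/2)$ on token $I$. For $j\in\{q,I\}$, equation (7) gives
$$
yc_j^1\ge\Lambda\big(v_1^{yy}-(v_1^{yx}+u_1^x)\gamma'-C\exp(-K\omega\gamma/2)\big)\ge v_1^{yy}\Lambda/2.
$$
Lemma 2 yields $yf\ge1$.

**(B)** Write $\rho=1-2p$ and $x_{jk}=\mu_k^\top x_j$. Let $\mathbb P_\pm$ be the law of $(x_{jk})_{j,\,k\le K}$ given $y=\pm1$. Let $\mathbb P_0$ be the law under which all these signs are independent and uniform. Then
$$
\frac{d\mathbb P_\pm}{d\mathbb P_0}=\frac2P\sum_{i:\,y_i=\pm1}R_i,\qquad R_i=\prod_{k\le K}(1+\rho\,x_{ik}x_{qk}).
$$
Under $\mathbb P_0$, the $R_i$ are i.i.d. with mean one. Truncate them at $A=P^{1-\epsilon/2}$. The variable $R_i\mathbf 1\{R_i\le A\}$ has variance at most $A$, so
$$
\mathbb E_0\Big|\frac{d\mathbb P_\pm}{d\mathbb P_0}-1\Big|\le\sqrt{2A/P}+2\,\mathbb E_0\big[R_1\mathbf 1\{R_1>A\}\big].
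$$
The last expectation equals $\Pr(R_1>A\mid I=1)$. Given $I=1$, the variable $\log_2R_1$ is a sum of $K$ independent bounded terms, each with mean $1-H(p)$. Its mean is thus at most $(1-\epsilon)\log_2P$, and Chebyshev's inequality bounds the probability by $O(1/\log P)$.

Hence $\operatorname{TV}(\mathbb P_+,\mathbb P_-)\to0$. Every predictor has accuracy at most $\frac12+\frac12\operatorname{TV}(\mathbb P_+,\mathbb P_-)$. ∎

### B.4 Proof of Theorem 4

Keep the notation $\rho$ and $x_{jk}$. Let $M_k^\pm$ be the mean of $x_{ik}$ over the examples with label $\pm1$, and put $O_k=(x_{qk},M_k^+,M_k^-)$.

A model in Definition 3 with index $k$ reads only the components in $\operatorname{span}(\mu_k,e)\oplus\mathcal N$. Its query states are unchanged when the context is permuted. They are therefore determined by $x_q$ and the multiset $\{(x_{ik},y_i)\}_i$, hence by $x_q$ and $O_k$. The coordinates $x_{qk}$ with $k>K$ are independent of $(y,O_1,\dots,O_K)$. So it suffices to consider randomized functions of $O_1,\dots,O_K$.

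Given $I$, the variables $O_k$ are independent. Let $Q_0$ be the law of $O_k$ when all signs are independent and uniform. Given $I=i$, the signs in coordinate $k$ have density $1+\rho\,x_{qk}x_{ik}$ with respect to the uniform law. Taking the conditional expectation given $O_k$, we find that $O_k$ has the law $Q_{y_i}$ defined by
$$
\frac{dQ_\pm}{dQ_0}=1+\rho\,x_{qk}M_k^\pm.
$$
This law depends on $i$ only through $y_i$. Consequently, given $y=\pm1$, the vector $(O_k)_{k\le K}$ has the product law $Q_\pm^{\otimes K}$.

Now $\operatorname{KL}(Q_\pm\|Q_0)\le\chi^2(Q_\pm\|Q_0)=2\rho^2/P$. Pinsker's inequality gives
$$
\operatorname{TV}(Q_\pm^{\otimes K},Q_0^{\otimes K})\le\rho\sqrt{K/P}.
$$
The accuracy is at most $\frac12+\frac12\operatorname{TV}(Q_+^{\otimes K},Q_-^{\otimes K})\le\frac12+\rho\sqrt{K/P}$. ∎

### B.5 Proof of Corollary 2

For any batches, the expert for $\pm\mu_k$ has weights supported on $\operatorname{span}(\mu_k,e)\oplus\mathcal N$, by the support argument in Step 2 of Appendix C.1. The proof of Theorem 4 uses nothing else about the weights.

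For smooth $\phi$, the loss of a training prompt has bounded first and second derivatives on bounded sets of weights. As $m$ and $T$ are fixed, the stochastic and exact iterates stay in a bounded set. Their distance $\Delta_t$ after $t$ steps satisfies
$$
\mathbb E\Delta_{t+1}\le(1+C\eta)\,\mathbb E\Delta_t+C\eta/\sqrt B,
$$
so $\mathbb E\Delta_T\le C/\sqrt B$. By Markov's inequality, with probability at least $1-1/K$, the merged weights differ from those in (1) by at most $C\Lambda K/\sqrt B$.

Both sets of merged weights have norm at most $C\Lambda$. The parts of the input tokens that they read have norm at most $\sqrt K+1$. Applying the chain rule through the $L$ layers shows that $f$ is $\Lambda^{O(1)}$-Lipschitz in the weights on this set, uniformly in $P$. Thus $B\ge\Lambda^C$, with $C$ large, changes $f$ by less than one. The proofs of (4) and Theorem 3(A) give margin one through Lemma 2, so the predictions are unchanged. ∎

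## Appendix C Proof of Key Lemmas

### C.1 Proof of Lemma 1 and Theorem 1

In this proof, the constants in $O(\cdot)$, $\lesssim$ and $\gtrsim$ depend only on $L,\delta,\tau$. Inequalities between vectors or matrices are entrywise. Write $F=yf$ and $g=1/(1+\exp F)$, so that $-\nabla\mathcal R=\mathbb E[g\nabla F]$.

**Step 1: Reduction of the MLP.** Suppose $U_l=\frac2m a\,\mathbf u_l^\top$ for all $l$, as is true at initialization. By (6), the network is then odd in its tokens, and the vectors $\partial f/\partial z_j^l$ are even. The negative gradient of $\mathcal R$ in row $r$ of $U_l$ is
$$
a_r\,\mathbb E\Big[g\,y\sum_j\Big(e^\top\frac{\partial f}{\partial z_j^l}\Big)\,\phi'\big(\tfrac2m a_r\mathbf u_l^\top z_j^{l-1}\big)\,z_j^{l-1}\Big].
$$
The map $(Z,y)\mapsto(-Z,-y)$ preserves the data law. Its only net effect on the integrand is to negate the argument of $\phi'$. Since $\phi'(s)+\phi'(-s)=1$, we may replace $\phi'$ by $1/2$.

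The form of $U_l$ is therefore preserved. Training is equivalent to gradient descent on $\theta=(W_l,V_l,\mathbf u_l)_l$ in the network with MLP term $e\,\mathbf u_l^\top z$. The step size is $\eta$ for $W,V$ and $h=\eta m/4$ for $\mathbf u$.

**Step 2: Symmetry.** If the weights are supported on $\operatorname{span}(\mu,e)\oplus\mathcal N$, then all forward and backward vectors on a training prompt lie in this space. The gradients are built from these vectors, so the support is preserved.

Let $Q$ be orthogonal with $Qe=e$. Applying $Q$ to the tokens and replacing $(W_l,V_l,\mathbf u_l)$ by $(QW_lQ^\top,QV_lQ^\top,Q\mathbf u_l)$ leaves $f$ unchanged. Gradient descent from zero commutes with this transformation.

First take $Q=-\mathrm{Id}$ on $\mathcal N$ and $Q=\mathrm{Id}$ on $\mathcal N^\perp$. This preserves the data law. So $W_l,V_l$ have no blocks between $\mathcal N$ and $\operatorname{span}(\mu,e)$, and $\mathbf u_l\perp\mathcal N$. Next take $Q$ fixing $\mathcal N$ pointwise and sending $\mu$ to another pattern or its negative. This shows that the coefficients are independent of $\mu$, and proves (5).

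**Step 3: Size of the iterates.** Training tokens have norm at most $2$. On the ball $\|\theta\|\le\sqrt{2\tau}+1$, the function $F$ and its derivatives up to order three are therefore $O(1)$.

Take $m\ge4$, so that $\eta\le h$, and take $h_0$ small. A step from a point with $\|\theta_t\|\le\sqrt{2\tau}$ then stays in the larger ball, and the descent inequality gives
$$
\mathcal R(\theta_{t+1})\le\mathcal R(\theta_t)-\|\theta_{t+1}-\theta_t\|^2/(2h).
$$
Since $\mathcal R(0)=\log2$, summation and Cauchy–Schwarz give $\|\theta_{t+1}\|^2\le2h(t+1)\log2\le2\tau$ for $t<T$. By induction all iterates lie in the smaller ball, and the risk is nonincreasing. In particular, $g\ge g_0$ for a constant $g_0>0$.

When $V=0$, the output does not depend on $W$. Hence $\|\nabla_WF\|\lesssim\|V\|$, and at iteration $t$,
$$
\|V\|\lesssim\eta t,\qquad\|W\|\lesssim(\eta t)^2,\qquad\eta t\le4\tau/m.
$$
Let $\nabla^0F$ denote the gradient evaluated at $(0,V,\mathbf u)$ instead of $(W,V,\mathbf u)$. Then
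$$
\|\nabla_{V,\mathbf u}F-\nabla^0_{V,\mathbf u}F\|\lesssim(\eta t)^2,\qquad
\|\nabla_WF-\nabla^0_WF\|\lesssim\|V\|\|W\|\lesssim(\eta t)^3.\tag{8}
$$
The second bound holds because the difference vanishes when either $V=0$ or $W=0$, and the third derivatives of $F$ are bounded.

**Step 4: Gradients at $W=0$.** Here attention is uniform. Put $r_j^l=yE_\mu^\top z_j^l\in\mathbb R^2$, and let $\bar r^l$ and $\Sigma_l$ be the empirical mean and covariance of these vectors over the context. With $e_y=(0,1)^\top$ and $A_l=\mathrm{Id}+e_yu_l^\top$,
$$
r_j^l=A_lr_j^{l-1}+v_l\bar r^{l-1},\qquad\Sigma_l=A_l\Sigma_{l-1}A_l^\top,\qquad F=e_y^\top r_q^L.
$$
Write $\partial F/\partial r_q^l=\alpha_l$ and $\partial F/\partial r_i^l=\beta_l/P$. These vectors satisfy
$$
\alpha_L=e_y,\quad\beta_L=0,\qquad\alpha_{l-1}=A_l^\top\alpha_l,\qquad\beta_{l-1}=(A_l+v_l)^\top\beta_l+v_l^\top\alpha_l.
$$
To first order in $w_l$, the attention average for token $j$ is $\bar r^{l-1}+\Sigma_{l-1}w_lr_j^{l-1}$. Therefore
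$$
\begin{aligned}
\nabla^0_{v_l}F&=(\alpha_l+\beta_l)(\bar r^{l-1})^\top,\\
\nabla^0_{u_l}F&=\alpha_l^y\,r_q^{l-1}+\beta_l^y\,\bar r^{l-1},\\
\nabla^0_{w_l}F&=\Sigma_{l-1}v_l^\top\big(\alpha_l(r_q^{l-1})^\top+\beta_l(\bar r^{l-1})^\top\big).
\end{aligned}\tag{9}
$$

**Step 5: Signs.** We prove by induction on $t$ that all entries of $w_l,v_l,u_l$ are nonnegative and that
$$
v_l^{yx},\,v_l^{yy}\ge\tfrac12g_0\delta\,\eta t,\qquad u_l^x\ge\tfrac12g_0\delta\,ht.\tag{10}
$$
This holds at $t=0$. Assume it at time $t$. Then $A_l\ge\mathrm{Id}$, and Definition 1 gives, for every $l$,
$$
\bar r^l\ge\delta,\qquad\Sigma_l\ge\delta,\qquad r_q^l\ge(\delta,0)^\top,\qquad\alpha_l\ge e_y,\qquad\beta_l\ge0.
$$
For $l\ge1$ we also have $(r_q^l)^y\ge u_1^x\delta\gtrsim\eta t$. For $l<L$ we have $\beta_l\ge v_L^\top e_y\gtrsim\eta t$. Substituting into (9) gives the following bounds on every training prompt.

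| Entries | Derivative of $F$ at $W=0$ | Error in (8) |
|---|---|---|
| $v_l^{yx},\ v_l^{yy},\ u_l^x$ | $\ge\delta$ | $O((\eta t)^2)$ |
| $v_l^{xx},\ v_l^{xy}$ for $l<L$ | $\gtrsim\eta t$ | $O((\eta t)^2)$ |
| $u_l^y$, if $L\ge2$ | $\gtrsim\eta t$ | $O((\eta t)^2)$ |
| $w_l^{xx},\ w_l^{yx}$ | $\gtrsim\eta t$ | $O((\eta t)^3)$ |
| $w_l^{xy},\ w_l^{yy}$, if $L\ge2$ | $\gtrsim(\eta t)^2$ | $O((\eta t)^3)$ |

The third and fifth rows use the $\alpha_l$ term of (9) when $l\ge2$, and the $\beta_1$ term when $l=1$. The entries not listed have no effect on $f$ and remain zero.

Since $\eta t\le4\tau/m$, a large $m_0$ makes each error at most half the corresponding lower bound. Multiplying by $g\ge g_0$ and taking expectations shows that no entry decreases, and that (10) holds at time $t+1$.

The step from $t=1$ to $t=2$ makes all listed entries strictly positive. This proves (B) and $\omega>0$.

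Finally, $(r_q^0)^y=0$ and $\|v_1\|,\|\beta_1\|\lesssim\eta t$. By (8) and (9), the increment of $w_1^{xy}$ is $O(\eta(\eta t)^2)$, whereas that of $w_1^{xx}$ is $\gtrsim\eta\cdot\eta t$. Enlarging $m_0$ gives $w_1^{xy}\le\omega/2$. This completes the proof of Lemma 1.

**Step 6: Proof of Theorem 1.** The bounds in Step 3 apply to every prompt in the theorem, because components outside $\operatorname{span}(\mu,e)\oplus\mathcal N$ are never read. Setting $V=0$ at time $t$ changes $f$ by $O(\eta t)$. The resulting output is $\kappa_t\,\mu^\top x_q$, where
$$
\kappa_t=e_y^\top A_L\cdots A_1(1,0)^\top\ge u_1^x\gtrsim ht.
$$
Since $\eta t=4ht/m$, this proves (3) with $\kappa=\kappa_T$ for large $m_0$. It also gives $F\ge\kappa_t\delta/2\ge0$ on training prompts at every time $t\le T$.

For $F\ge0$ we have $\log(1+\exp(-F))\le\exp(-F)\le2g$. By Step 5, each increment of $u_1^x$ is at least $h\delta\,\mathbb Eg/2$. As the risk is nonincreasing, this is at least $h\delta\,\mathcal R(\theta_T)/4$. Hence
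$$
\mathcal R(\theta_T)\le\exp(-\kappa_T\delta/2)\le\exp\big(-hT\delta^2\,\mathcal R(\theta_T)/8\big).
$$
If $hT\ge8\delta^{-2}\epsilon^{-1}\log(1/\epsilon)$, this rules out $\mathcal R(\theta_T)>\epsilon$. ∎

### C.2 Proof of Lemma 2

For $L=1$ the claim follows from $f=c_q^1$ and $\Lambda\ge K$. Let $L\ge2$.

By (7), each layer multiplies $\max_j\max(\|\zeta_j\|,|c_j|)$ by at most $C\Lambda$. The new $\zeta_j$ is at most $C\lambda$ times the previous maximum. So for $l\ge1$,
$$
|c_j^l|\le C\Lambda^l,\qquad|b_j^l|\le\|\zeta_j^l\|\le C\Lambda^l/K.\tag{11}
$$

Put $\tilde c_j^{\,l}=yc_j^l/\Lambda^l$. Define positive constants by $\sigma_1=v_1^{yy}/2$ and $\sigma_{l+1}=v_{l+1}^{yy}\sigma_l/8$. We claim that, for a large constant $A$ and all sufficiently large $K$, the following holds for every token $j$ and every $1\le l<L$:
$$
\tilde c_I^{\,l}\ge\sigma_l\ \text{ and }\ \tilde c_j^{\,l}\ge A/K\quad\Longrightarrow\quad\tilde c_j^{\,l+1}\ge\sigma_{l+1}.\tag{12}
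$$

By (11), the scores in layer $l+1$ are
$$
S_{ij}=\Lambda^{2l+1}\big(w_{l+1}^{yy}\,\tilde c_i^{\,l}\,\tilde c_j^{\,l}+O(1/K)\big).
$$
For any context token $i$ with $\tilde c_i^{\,l}<\sigma_l/2$, it follows that
$$
S_{Ij}-S_{ij}\ge\frac{\Lambda^{2l+1}}K\Big(\frac{w_{l+1}^{yy}\sigma_lA}2-C\Big)\ge\Lambda
$$
once $A$ is large. Token $j$ gives these tokens total weight at most $P\exp(-\Lambda)\le\exp(-K/2)$. Since $|\tilde c_i^{\,l}|\le C$, its attention average of $\tilde c_i^{\,l}$ is at least $\sigma_l/4$ for large $K$.

Using $u_{l+1}^y\ge0$, $\tilde c_j^{\,l}>0$ and (11) in the last line of (7), we obtain
$$
\tilde c_j^{\,l+1}\ge v_{l+1}^{yy}\sigma_l/4-C/K\ge\sigma_{l+1}.
$$
This proves (12).

Take $K$ large enough that $\sigma_l\ge A/K$ for all $l$. The hypotheses of the lemma allow us to apply (12) to $j=I$ and $j=q$ at $l=1$, and then at each later layer. We conclude that $yf\ge\sigma_L\Lambda^L\ge1$. ∎

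## Appendix D Extension to Unrestricted Training of One Layer

At depth one, the results on merged models need neither conditions (i)–(iii) nor a common irrelevant subspace.

**Proposition 1.** *Let $L=1$. In Definition 1, allow the $\xi_j$ to be any bounded vectors orthogonal to $\mu$, with a task-dependent law. Keep the sign symmetries and the common law of $(s_j)_j$. Assume that $\xi_q$ has mean zero given all $s_j$ and the context. Then for every even $m$, every $\eta>0$ and every $T\ge2$, Lemma 1 holds with $W_1^{\mathcal N}=V_1^{\mathcal N}=0$. Consequently, Theorems 2–4 and Corollary 1 hold, with constants that may also depend on the law of $(s_j)_j$.*

In particular, the experts may be trained on the same inputs $\sum_k\pm\mu_k$ that appear in the recall task. The merged models ignore all input components outside $\operatorname{span}(\mu_1,\dots,\mu_K)$.

*Proof.* Step 1 and the block decomposition in Step 2 of Appendix C.1 apply with $\mathcal N$ equal to the orthogonal complement of $\mu$ in $\mathbb R^d$. The block $V_1^{\mathcal N}$ does not affect $f$, so it remains zero. When $W_1^{\mathcal N}=0$, its gradient is the expectation of a vector determined by $(s_j)_j$ and the context, multiplied by $\xi_q^\top$. This expectation vanishes. Hence $W_1^{\mathcal N}$ also remains zero, and the dynamics depend only on the law of $(s_j)_j$.

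Let $r_i=(ys_i,\operatorname{sign}(ys_i))$, $v=(v_1^{yx},v_1^{yy})$ and $w=(w_1^{xx},w_1^{yx})$. Then
$$
F=u_1^x|s_q|+\mathbb E_\pi[v^\top r_i],\qquad\pi_i\propto\exp(|s_q|\,w^\top r_i),
$$
and all other coefficients remain zero.

Suppose $v,w\ge0$. Both coordinates of $r_i$, the value $v^\top r_i$, and the weight $\pi_i$ are nondecreasing functions of $ys_i$. Two nondecreasing functions of the same variable have nonnegative covariance under any distribution. Therefore
$$
\nabla_vF=\mathbb E_\pi r_i\ge\bar r\ge\delta,\qquad\nabla_wF=|s_q|\operatorname{Cov}_\pi(r_i,v^\top r_i)\ge0,\qquad\partial F/\partial u_1^x\ge\delta.
$$
So no coefficient ever decreases, and $v>0$ after the first step. The $s_i$ are not all equal, so the first coordinate of $\nabla_wF$ is then strictly positive. Thus $\omega>0$ after the second step.

The proofs of Lemma 2, Theorems 2–4 and Corollary 1 use the training process only through Lemma 1, so they apply unchanged. ∎
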